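\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\load}{load}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Optimal Variance of Unbiased Policy Gradient Estimators\\for the Linear-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the variance of an unbiased policy gradient estimate can be when it is computed from one rollout of a noisy linear-quadratic system with unknown dynamics. For horizon $H$ and relaxation time $h\le H$, Preiss et al.\ gave lower and upper bounds of order $H^3h^3$ and $H^4h^6$ for REINFORCE. We show that the best dimension-free bound over all unbiased estimators is $\Theta(Hh^5\log(eH/h))$, and we give an explicit estimator that attains it. The logarithm is necessary in general, but it disappears if the state is scalar or if a second rollout is available.
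\end{abstract}

\section{Introduction}

REINFORCE \citep{williams} turns one rollout into an unbiased estimate of the policy gradient without using the dynamics. \citet{preiss} examined its variance on the linear-quadratic regulator (LQR). Let $H$ be the horizon, let $\rho$ be the decay rate of the closed loop, and put $h=\min\{H,1/(1-\rho)\}$. With the other parameters fixed, they bound the second moment of REINFORCE by $O(H^4h^6)$. They prove a lower bound $\Omega(H^3h^3)$ for scalar systems and conjecture that the upper bound can be tightened. We ask how far it can be lowered if REINFORCE may be replaced by \emph{any} unbiased function of the same rollout.

The usual tools for this purpose are baselines and control variates \citep{greensmith,cheng}. On a family of LQR systems, \citet{tu} show that a factor of the horizon remains in the risk of policy gradient even with the exact value baseline. Their bound loses this factor when the return is replaced by the exact advantage, but that requires the true dynamics. The doubly robust estimator of \citet{huang} subsumes the earlier control variates and, given exact critics, attains the Cram\'er--Rao bound for tree-structured decision processes. Its variance on LQR can still be quadratic in $H$: for the scalar system with zero dynamics, zero gain, and unit cost and noise, their formula gives $2\sum_{t<u}\E[s_t^2]$. Discounting suppresses this growth at the price of a bias \citep{baxter}.

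Less is known about limits that apply to every estimator. \citet{kallus} derive efficiency bounds for general decision processes and attain them as the number of rollouts tends to infinity. For LQR, the closest result is that of \citet{ziemann}, who use Le Cam's method to show that gradients are hard to estimate near marginal stability. Their bounds cover biased estimators too, and their rate corresponds to a variance linear in $H$. More recently, \citet{han} computed the variance of REINFORCE exactly for linear systems, and \citet{paczolay} proved oracle lower bounds for policy optimization. To our knowledge, it was not known whether one LQR rollout admits an unbiased estimator with variance $o(H^2)$, or whether the variance must grow faster than $H$.

We answer both questions positively. We construct an estimator that is unbiased for every LQR system and has variance $O(Hh^5\log(eH/h))$. It has no tuning parameter and uses neither a critic nor the value of $\rho$. We then prove a matching lower bound. The lower bound holds for all unbiased estimators once the dimension is of order $H$, and for continuous estimators of polynomial growth already in dimension five. For scalar systems, the case treated by the lower bound of \citet{preiss}, the optimal variance is $\Theta(Hh^5)$.

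\section{Problem setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, except that in Theorem~\ref{thm:upper} and its proof the constants may depend on $\mu$, defined below. We assume $H\ge 8$ throughout.

\paragraph{LQR systems.}
A rollout consists of states $s_t\in\R^n$ and actions $a_t\in\R^m$, $1\le t\le H$, with
\[
s_{t+1}=As_t+Ba_t+\epsilon^s_t,\qquad a_t=Ks_t+\epsilon^a_t .
\]
Here $\epsilon^s_t\sim\Norm(0,\Sigma_s)$ with $\Sigma_s\succeq0$, and $\epsilon^a_t\sim\Norm(0,\Sigma_a)$ with $\Sigma_a\succ0$. The state $s_1$ is Gaussian, possibly deterministic, and all these variables are independent. The rewards are $r_t=-s_t^\top Qs_t-a_t^\top Ra_t$ with $Q\succeq0$ and $R\succ0$. The objective is $J=\E\sum_t r_t$. Put
\[
M=A+BK,\qquad W=Q+K^\top RK,\qquad \xi_t=\Sigma_a^{-1}(a_t-Ks_t),\qquad \Gamma_{u,t}=\E[s_us_t^\top].
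\]
The impulse response is $F_k=M^{k-1}B$ for $k\ge1$, and $F_k=0$ for $k\le0$. We have $J=-\sum_u\E[s_u^\top Ws_u]-H\tr(R\Sigma_a)$, and a change $dK$ moves $s_u$ by $\sum_{t<u}F_{u-t}\,dK\,s_t$ to first order. Hence
\begin{equation}\label{eq:G}
G\triangleq\nabla_KJ=-2RK\sum_{t}\Gamma_{t,t}-2\sum_{t<u}F_{u-t}^\top W\,\Gamma_{u,t}.
\end{equation}

\paragraph{Stability and noise.}
A system is \emph{stable} if $M$ has spectral radius below one. For upper bounds we assume that $\|M^k\|\le\mu\rho^k$ for $0\le k\le H$, where $0<\rho<1$, and we set
\begin{equation}\label{eq:params}
h=\min\Big\{H,\frac1{1-\rho}\Big\},\qquad
\sigma^2=\tr(\Sigma_s+B\Sigma_aB^\top)+\frac{\E\|s_1\|^2}{h}.
\end{equation}
The number $h$ plays the role of $H'$ in \citet{preiss}.

\paragraph{Gradient estimators.}
An \emph{estimator} is a measurable function $g$ of the rollout with values in $\R^{m\times n}$. It may depend on $K,\Sigma_a,Q,R$, but not on $A,B,\Sigma_s$ or the law of $s_1$. It is \emph{unbiased} for a system if $\E g=G$ there. Its variance is $\nu(g)=\E\|g-\E g\|_F^2$. Extra randomness would not help, since averaging it out can only lower $\nu$. We call $g$ \emph{tame} if it is continuous in the rollout, has at most polynomial growth, and is unbiased for every stable system. REINFORCE, $\hat g=(\sum_t\xi_ts_t^\top)(\sum_tr_t)$, is tame.

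Access to $Q$ and $R$ makes the lower bounds stronger. For long rollouts it is also no restriction in the upper bounds. If $\Sigma_s\succ0$ and $H>\binom{n+1}2+\binom{m+1}2$, then the observed rewards determine $Q$ and $R$ almost surely. Indeed, $(s_t,a_t)_{t\ge2}$ has a density, and the linear equations for $Q,R$ have full rank off a proper algebraic set.

\section{Main result: Matching variance bounds for unbiased estimators}

REINFORCE measures the response $F_{u-t}$ in \eqref{eq:G} at the single pair of times $(t,u)$. The dynamics are time-invariant, so any later pair $(t+d,u+d)$ would serve equally well. This is the principle of correlation analysis in system identification \citep{ljung}. Within one rollout, the shift creates an unwanted correlation with $s_u$, and we cancel it with a second shifted term.

Let $c_t=s_t^\top Ws_t$, and let $\bar c_j=\frac1j\sum_{i\le j}c_i$ be the running average baseline \citep[cf.][]{weaver}. For $t<u$ and $0\le d\le H-u$, define
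\[
Z_{t,u,d}=\Big[2\,\xi_{t+d}\,(s_{u+d}^\top Ws_u)-\one\{t+d<u\}\,\xi_{t+2d}\,(c_{u+d}-\bar c_{t+2d})\Big]s_t^\top .
\]
Let $\pi_u$ be the uniform distribution on the integers in $[(H-u)/2,\,H-u]$. Our estimator is
\begin{equation}\label{eq:est}
\tilde g=-2RK\sum_ts_ts_t^\top-\sum_{t<u}\sum_d\pi_u(d)\,Z_{t,u,d}.
\end{equation}

\begin{theorem}\label{thm:upper}
The estimator $\tilde g$ is unbiased for every LQR system. If $\|M^k\|\le\mu\rho^k$ for $0\le k\le H$, then
\[
\nu(\tilde g)\lesssim \tr(\Sigma_a^{-1})\,\|W\|^2\sigma^6\,Hh^5\log\frac{eH}{h}\;+\;\|RK\|^2\sigma^4\,Hh^3 .
\]
If $n=1$, or if two independent rollouts are given, there is a polynomial estimator that is unbiased for every such system and obeys this bound without the logarithm.
\end{theorem}

\noindent\emph{Proof Sketch.}
\begin{enumerate}
\item Gaussian integration by parts shows that $\E Z_{t,u,d}$ does not depend on $d$.
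\item Expand $\tilde g$ in Wick products. In the quartic part, each pair $(t,u)$ is averaged over about $H-u$ shifts. Summing $1/(H-u+1)$ over pairs produces the logarithm.
\item The quadratic parts and the baseline error contribute $O(Hh^5)$, because the weights $\pi_u$ use no single shift heavily.
\end{enumerate}
Appendix~\ref{app:upper} contains the full argument.

For the lower bound, start from an arbitrary \emph{core} system $(A_0,B_0,Q_0,R)$ with state $x_t\in\R^{n_0}$, gain $K_0$, and state noise $\epsilon_t\sim\Norm(0,\Sigma_0)$. Write $M_0=A_0+B_0K_0$ and $W_0=Q_0+K_0^\top RK_0$. Coordinates appended to the core always carry zero cost and zero gain. Fix $\eta>0$, let $S$ be the shift $Se_i=e_{i+1}$ on $\R^H$ with $Se_H=0$, and append a clock $y_t\in\R^H$ and a delay line $z_t\in(\R^m)^H$:
\begin{equation}\label{eq:ext}
\begin{aligned}
x_{t+1}&=A_0x_t+B_0a_t+Uy_t+Vz_t+\epsilon_t,\\
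y_{t+1}&=\eta Sy_t, & y_1&=\eta\zeta e_1,\\
z_{t+1}&=\eta(S\otimes I_m)z_t+\eta\,e_1\otimes(a_t-K_0x_t), & z_1&=0 .
\end{aligned}
\end{equation}
Here $\zeta$ is either the constant $1$ or an independent standard Gaussian, so both fixed and centered initial states are covered. This is an LQR system of dimension $n_0+(m+1)H$. When $U=V=0$, the new coordinates have no effect on the core.

\begin{theorem}\label{thm:lower}
Let $n_0\ge2$ and $\Sigma_0\succ0$. For every $\ell\in[1,H]$, the bound
\[
\nu(g)\gtrsim\tr(\Sigma_a^{-1})\,\|W_0\|^2\,\lambda_{\min}(\Sigma_0)^3\,
\frac{H\ell^5}{(1+\ell\|I-M_0\|)^6}\,\log\frac{eH}{\ell}
\]
holds in each of the following cases.
\begin{itemize}
\item[(a)] The estimator $g$ is unbiased for \eqref{eq:ext} for all $(U,V)$ in some neighborhood of zero. The variance is taken at $U=V=0$.
\item[(b)] The core is stable and $g$ is a tame estimator in dimension $n_0+3$. The variance is taken at the core with three identically zero coordinates appended.
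\end{itemize}
\end{theorem}

\noindent\emph{Proof Sketch.}
\begin{enumerate}
\item The couplings $U,V$ let us vary the free response and the impulse response of the core arbitrarily. The gradient is a cubic polynomial in these variations.
\item Differentiate $\E g=G$ three times and apply Cauchy--Schwarz. This is the method of \citet{bhatt}.
\item Antisymmetrize the derivatives in two state directions. Most of the likelihood derivative cancels, while the derivative of $G$ is unchanged. For $\ell=1$, a cost at time $u$ leaves only $O(H(H-u+1))$ terms, and optimizing over $u$ gives a harmonic sum.
\end{enumerate}
Appendix~\ref{app:lower} contains the full argument. Taking $\ell=1$ gives $\Omega(H\log H)$ for every such core with $W_0\ne0$, including a core whose gain is already optimal.

To compare the two theorems, let $\mathcal C$ be the class of systems and gains of dimensions $n,m$ with
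\[
\|A+BK\|\le\rho,\qquad \Sigma_a=I_m,\qquad \sigma\le1,\qquad \|W\|\le1,\qquad\|RK\|\le1 .
\]
Let $\mathcal V_N$ be the infimum of $\sup_{\mathcal C}\nu(g)$ over all estimators that use $N$ independent rollouts and are unbiased on $\mathcal C$. Let $\mathcal V_1^{\rm tame}$ be the infimum over tame estimators.

\begin{corollary}\label{cor}
Uniformly in all parameters,
\begin{align*}
\mathcal V_1&\asymp mHh^5\log(eH/h)&&\text{if }n\ge(m+1)H+2,\\
\mathcal V_1^{\rm tame}&\asymp mHh^5\log(eH/h)&&\text{if }n\ge5,\\
\mathcal V_1\asymp\mathcal V_1^{\rm tame}&\asymp Hh^5&&\text{if }n=m=1,\\
\mathcal V_2&\asymp Hh^5&&\text{if }m=1\text{ and }n\ge1 .
\end{align*}
\end{corollary}
The proof is in Appendix~\ref{app:cor}.

\section{Comparison with REINFORCE}

\paragraph{Effect of $H$.}
For a noisy scalar system with $M=\rho$, \citet[Theorem~2]{preiss} give $\E[\hat g^2]=\Omega(H^3h^3)$. Since $G^2=O(H^2h^4)$ by \eqref{eq:G}, the variance obeys the same bound when $H/h$ is large. Theorem~\ref{thm:upper} improves on it by a factor of order $(H/h)^2$, and Corollary~\ref{cor} rules out any further improvement in the worst case.

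\paragraph{Effect of $\rho$.}
The gain shrinks as the system nears instability. When $h\asymp H$, every rate in Corollary~\ref{cor} has order $H^6$, as does the REINFORCE lower bound. In this regime, the rate that \citet{preiss} found for one estimator is a worst-case lower bound for all unbiased estimators.

\paragraph{Effect of $\Sigma_a$ and the dimensions.}
The factor $\tr(\Sigma_a^{-1})$ occurs in both theorems, so the growth of the variance under small action noise cannot be removed. Theorem~\ref{thm:upper} depends on the dimensions only through traces. Replacing these by operator norms costs at most $mn^3$, which is within the factor $\max\{n,m\}^4$ of \citet{preiss}.

\section{Discussion}

We have found the optimal dimension-free variance bound for unbiased LQR policy gradients from one rollout. It is nearly linear in the horizon, but it is not linear. One consequence is that, in high dimension, a second rollout reduces the optimal variance by an unbounded factor, whereas averaging two estimates only halves it.

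Two limitations remain. First, Theorem~\ref{thm:lower} uses exact unbiasedness and says nothing about estimators with a small bias. Second, for $m=1$ and $2\le n\le 2H+1$ we determine $\mathcal V_1$ only up to the logarithm. For $n\ge5$, an estimator that removes the logarithm cannot be tame, and we do not know whether one exists.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use three standard facts about centered, jointly Gaussian variables and their Wick products $\wick{X_1\cdots X_k}$ \citep[Chapters 3 and 5]{janson}.
\begin{enumerate}
\item $X_1X_2=\wick{X_1X_2}+\E[X_1X_2]$. A product of four variables equals its Wick product, plus a constant, plus six \emph{contractions}. A contraction is the covariance of one pair times the Wick product of the other pair.
\item $\E[\wick{X_1\cdots X_k}\;\wick{Y_1\cdots Y_k}]=\sum_{\tau}\prod_l\E[X_lY_{\tau(l)}]$, where $\tau$ ranges over permutations. Applying Cauchy--Schwarz to the tensor $\sum_iX_{i,1}\otimes\dots\otimes X_{i,k}$ and its permutations gives
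\begin{equation}\label{eq:decouple}
\E\Big(\sum_i\wick{X_{i,1}\cdots X_{i,k}}\Big)^2\le k!\sum_{i,i'}\prod_{l=1}^k\E[X_{i,l}X_{i',l}].
\end{equation}
\item A polynomial $P$ of degree at most two satisfies $\|P\|_{L^4}\le3\|P\|_{L^2}$.
\end{enumerate}

\subsection{Unbiasedness}

For any polynomial $P$ in the rollout, integration by parts gives $\E[\xi_jP]=\E[\nabla_{\epsilon^a_j}P]$. The Jacobian of $s_v$ with respect to $\epsilon^a_j$ is $F_{v-j}$. Therefore, for $j\ge t$,
\begin{equation}\label{eq:ibp}
\E\big[\xi_j(s_v^\top Ws_u)s_t^\top\big]=F_{v-j}^\top W\Gamma_{u,t}+F_{u-j}^\top W\Gamma_{v,t},
\qquad \E[\xi_j\bar c_js_t^\top]=0 .
\end{equation}
The first term of $Z_{t,u,d}$ thus has mean $2F_{u-t}^\top W\Gamma_{u,t}+2F_{u-t-d}^\top W\Gamma_{u+d,t}$. The subtracted term has mean $2F_{u-t-d}^\top W\Gamma_{u+d,t}$; this also holds when $t+d\ge u$, since then $F_{u-t-d}=0$. So $\E Z_{t,u,d}=2F_{u-t}^\top W\Gamma_{u,t}$, and $\E\tilde g=G$ by \eqref{eq:G}.

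\subsection{Bounding the covariances}\label{sec:cov}

We may assume that $\E s_1=0$. To see this, replace $s_1$ by $\zeta\,\E s_1+(s_1-\E s_1)$ with an independent $\zeta\sim\Norm(0,1)$. This leaves $\sigma$ unchanged. The conditional variance $P(\zeta)$ of the estimator is a nonnegative polynomial of degree at most six. The original variance is $P(1)$, and the new variance is at least $\E P(\zeta)$. Evaluation at $1$ is a bounded functional on this finite-dimensional space of polynomials with the $L^1$ norm, so $P(1)\lesssim\E P(\zeta)$. For two rollouts, use two independent copies of $\zeta$.

Write $\tilde g=-2RK\sum_ts_ts_t^\top-2T_1+T_2+T_3$, where the following sums are over $t,u,d$:
\begin{align*}
T_1&=\textstyle\sum_{t<u}\pi_u(d)\,\xi_{t+d}(s_{u+d}^\top Ws_u)s_t^\top,\\
T_2&=\textstyle\sum_{t+d<u}\pi_u(d)\,\xi_{t+2d}(c_{u+d}-\E c_{u+d})s_t^\top,\\
T_3&=\textstyle\sum_{t+d<u}\pi_u(d)\,\xi_{t+2d}(\E c_{u+d}-\bar c_{t+2d})s_t^\top .
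\end{align*}
These terms vanish if $\sigma=0$ or $W=0$. Otherwise we divide each $s_t$ by $\sigma$, each $\xi_j$ by $\tr(\Sigma_a^{-1})^{1/2}$, and $W$ by $\|W\|$. This divides each $\nu(T_i)$ by $\tr(\Sigma_a^{-1})\|W\|^2\sigma^6$. We work in these units from now on.

Let $\kappa(k)=e^{-|k|/h}$. Then $\sum_{k\in\mathbb Z}\kappa(k)\le3h$, and $\rho^k\le e\,\kappa(k)$ for $0\le k\le H$. Unrolling the dynamics gives $\tr\Gamma_{t,t}\le\mu^2h$ and $\Gamma_{u,t}=M^{u-t}\Gamma_{t,t}$ for $u\ge t$. In the original units, $\|B\|\le\|B\Sigma_a^{1/2}\|\,\|\Sigma_a^{-1/2}\|\le\sigma\tr(\Sigma_a^{-1})^{1/2}$. It follows that
\begin{equation}\label{eq:cov}
\|\Gamma_{u,t}\|_*\lesssim h\,\kappa(u-t),\qquad
\|\E[s_u\xi_j^\top]\|\lesssim\kappa(u-j)\one\{u>j\},\qquad
\|\E[\xi_j\xi_{j'}^\top]\|_*=\one\{j=j'\}.
\end{equation}

\begin{lemma}\label{lem:wick}
\emph{(Quartic sums.)} Let each index $i$ carry a weight $w_i\ge0$ and times $(j,v,u,t)$. Then
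\begin{equation}\label{eq:quartic}
\E\Big\|\sum_iw_i\,\wick{\xi_j(s_v^\top Ws_u)s_t^\top}\Big\|_F^2
\lesssim h^3\sum_{i,i'}w_iw_{i'}\one\{j=j'\}\,\kappa(v-v')\kappa(u-u')\kappa(t-t').
\end{equation}
\emph{(Quadratic sums.)} Let $P=\sum_iC_i\,\wick{X_iY_i^\top}\,D_i$, where $C_i,D_i$ are deterministic matrices and each $Y_i$ is a state. If every $X_i$ is a state, call $Y_i$ the \emph{anchor} of term $i$. If every $X_i$ is one of the $\xi_j$, call $X_i$ the anchor. Let $\load(\tau)$ be the sum of $\|C_i\|\|D_i\|$ over the terms anchored at time $\tau$. Then
\[
\E\|P\|_F^2\lesssim
\begin{cases}
h^3\sum_\tau\load(\tau)^2&\text{for state anchors},\\
h\sum_\tau\load(\tau)^2&\text{for anchors }\xi_j .
\end{cases}
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:decouple} to each matrix entry and sum over the entries. In the quartic case, the pair $(i,i')$ contributes
\[
w_iw_{i'}\,\E[\xi_j^\top\xi_{j'}]\,\tr(W\Gamma_{u,u'}W\Gamma_{v',v})\,\tr\Gamma_{t,t'},
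\]
and \eqref{eq:cov} gives \eqref{eq:quartic}. In the quadratic case, it contributes at most
\[
\|C_i\|\|D_i\|\|C_{i'}\|\|D_{i'}\|\;\|\E[X_iX_{i'}^\top]\|_*\,\|\E[Y_iY_{i'}^\top]\|_* .
\]
If the anchor times are $\tau,\tau'$, the last two factors multiply to $O(h^2\kappa(\tau-\tau'))$ for state anchors, and to $O(h\one\{\tau=\tau'\})$ otherwise. Now sum, using $2ab\le a^2+b^2$.
\end{proof}

In particular, a quadratic sum contributes $O(Hh^5)$ if its loads are $O(h)$ at state anchors or $O(h^2)$ at anchors $\xi_j$.

\subsection{Bounding $T_1$ and $T_2$}

\begin{lemma}\label{lem:weights}
We have $\pi_u(d)\le2/(H-u+1)$. With $\Pi(v)=\sum_{u+d=v}\pi_u(d)$, we also have
\[
\text{\rm(i)}\ \sum_u\pi_u(d)\le2\ \text{ for all }d,\qquad
\text{\rm(ii)}\sum_{u-d=i}\pi_u(d)\le2\ \text{ for all }i,\qquad
\text{\rm(iii)}\ \sum_v\Pi(v)^2\lesssim H .
\]
\end{lemma}

\begin{proof}
Put $l=H-u$. The support of $\pi_u$ has $\lfloor l/2\rfloor+1\ge(l+1)/2$ points. In (i), only $d\le l\le2d$ contribute. In (ii), $l+d=H-i$, so only $(H-i)/2\le l\le H-i$ contribute. The sum of $2/(l+1)$ over the integers in any interval $[a,2a]$ is at most $2$. In (iii), $l\ge H-v$, so $\Pi(v)\le2\log\frac{eH}{H-v+1}$. The squares sum to at most $4H\int_0^1\log^2(e/x)\,dx$.
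\end{proof}

We first bound the quartic Wick parts. Define
\[
\Phi=\sum_{u,d,u',d'}\pi_u(d)\pi_{u'}(d')\,\kappa(u-u')\kappa(d-d').
\]
For $T_1$, the condition $j=j'$ in \eqref{eq:quartic} determines $t'$ and gives $\kappa(t-t')=\kappa(d-d')$. For $T_2$, it determines $t'$ and gives $\kappa(t-t')=\kappa(d-d')^2$; we then use $\kappa(d-d')\kappa(u+d-u'-d')\le\kappa(u-u')$. In both cases the right side of \eqref{eq:quartic} is at most $Hh^3\Phi$.

The terms of $\Phi$ with $H-u<h$ or $H-u'<h$ sum to at most $2\lceil h\rceil\cdot3h$, since each $\pi_u$ has mass one. By $2ab\le a^2+b^2$, the other terms sum to at most
\[
9h^2\sum_{u\le H-h}\sum_d\pi_u(d)^2\le9h^2\sum_{u\le H-h}\frac2{H-u+1}\le18h^2\log\frac Hh .
\]
So the quartic parts contribute $O(Hh^5\log(eH/h))$.

Each contraction is a quadratic sum as in Lemma~\ref{lem:wick}. Contracting the factor $\xi_j$ with $s_t$ gives zero, because $j\ge t$. In $T_2$, the contraction of $s_{u+d}$ with itself is removed by the centering. The table lists all other contractions. Its second column bounds $\|C_i\|\|D_i\|/\pi_u(d)$ using \eqref{eq:cov}, and constants are omitted.
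\begin{center}
\begin{tabular}{llll}
\toprule
Contracted pair&Size&Anchor&Load\\
\midrule
$(\xi_{t+d},s_{u+d})$ in $T_1$&$\kappa(u-t)$&$s_t$&$h$\\
$(\xi_{t+d},s_u)$ in $T_1$; $(\xi_{t+2d},s_{u+d})$ in $T_2$&$\kappa(u-d-t)$&$s_t$&$h$, by (ii)\\
$(s_{u+d},s_u)$ in $T_1$; $(s_{u+d},s_t)$ in both&$h\kappa(d)$&$\xi_j$&$h^2$, by (i)\\
$(s_u,s_t)$ in $T_1$&$h\kappa(u+d-j)$&$\xi_j$&$h\,(\kappa*\Pi)(j)$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows we used that $j$ and $d$ determine $t$. In the last row, Young's inequality and (iii) give $\sum_j\load(j)^2\lesssim Hh^4$. Every row therefore contributes $O(Hh^5)$.

\subsection{Bounding $T_3$}

Collecting the terms with $t+2d=j$ gives $T_3=\sum_j\xi_jY_j^\top$, where
\[
Y_j=\sum_{t\le j}\beta_{j,t}s_t-(\bar c_j-\E\bar c_j)\sum_{t\le j}\beta'_{j,t}s_t .
\]
The coefficients are deterministic. By Lemma~\ref{lem:weights}(i), $0\le\beta'_{j,t}\le2$ and $|\beta_{j,t}|\le2\max_{v\ge j}|\E c_v-\E\bar c_j|$. Since $Y_j$ depends only on $s_1,\dots,s_j$, the summands are martingale differences, and $\E\|T_3\|_F^2=\sum_j\E\|Y_j\|^2$.

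For $i\le v$, the covariance recursion gives
\[
\Gamma_{v,v}-\Gamma_{i,i}=M^{i-1}(\Gamma_{v-i+1,v-i+1}-\Gamma_{1,1})(M^{i-1})^\top .
\]
Hence $|\E c_v-\E c_i|\lesssim h\kappa(i)$, and so $\beta_{j,t}^2\lesssim h^2\min\{1,h/j\}^2\le h^3/j$. Also $\Cov(c_i,c_{i'})=2\tr(W\Gamma_{i,i'}W\Gamma_{i',i})\lesssim h^2\kappa(i-i')$, so $\Var\bar c_j\lesssim h^3/j$. Finally, \eqref{eq:cov} gives $\E\|\sum_{t\le j}\beta_ts_t\|^2\lesssim jh^2\max_t\beta_t^2$ for any deterministic $\beta_t$. Using Cauchy--Schwarz and Fact 3 on each coordinate of the product term, we obtain $\E\|Y_j\|^2\lesssim(h^3/j)\,jh^2=h^5$. Thus $\nu(T_3)\lesssim Hh^5$.

\subsection{Combining bounds}

Lemma~\ref{lem:wick} with unit loads gives $\nu(\sum_ts_ts_t^\top)\lesssim Hh^3$. Restoring the units and adding the four terms proves the bound on $\nu(\tilde g)$. The next two estimators have the same first term as $\tilde g$, so we only treat the remaining sum.

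\subsection{Two rollouts}

Let $(s^*_t,\xi^*_t)$ come from an independent rollout. Use the estimator $-2RK\sum_ts_ts_t^\top-2T$ with
\[
T=\sum_{k=1}^{H-1}\frac1{H-k}\sum_{j,t\le H-k}\xi^*_j\,\big((s^*_{j+k})^\top Ws_{t+k}\big)\,s_t^\top .
\]
It is unbiased by independence and $\E[\xi_j^*(s^*_{j+k})^\top]=F_k^\top$. Lemma~\ref{lem:wick} applies unchanged, since each factor position always draws on the same rollout. There are two nonzero contractions. The pair $(\xi_j^*,s^*_{j+k})$ has size $\kappa(k)$ and load $O(h)$ at $s_t$. The pair $(s_{t+k},s_t)$ has size $h\kappa(k)$ and load $O(h^2)$ at $\xi_j^*$. In \eqref{eq:quartic}, keep the factors $\one\{j=j'\}\kappa(k-k')\kappa(t-t')$ and use $2ab\le a^2+b^2$. This bounds the quartic part by a constant times $h^5\sum_k\sum_{j,t\le H-k}(H-k)^{-2}\le Hh^5$.

\subsection{Scalar states}

Let $n=1$. For $t<u$ put $N=N(t,u)=\lfloor\min\{u-t,H-u\}/5\rfloor$. Use the estimator $-2RK\sum_ts_t^2-T$ with
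\[
T=\sum_{t<u}\frac1{(N+1)^2}\sum_{d_1=N}^{2N}\sum_{d_2=3N}^{4N}\xi_{j}\,Ws_{u+d_1}s_{u+d_2}s_t,\qquad j=t+d_1+d_2 .
\]
The times satisfy $t\le j<u+d_1\le u+d_2\le H$, and consecutive ones are at least $N$ apart. Since $M$ is a scalar, both terms in \eqref{eq:ibp} equal $B^\top WM^{2(u-t)-1}\Gamma_{t,t}=F_{u-t}^\top W\Gamma_{u,t}$. So the estimator is unbiased.

For given $t$ and $N$ there are at most ten values of $u$. A contraction of $\xi_j$ with a state has size $O(\kappa(N))$, and hence load $O(h)$ at $s_t$. A contraction of two states has size $O(h\kappa(N))$. Its load at $\xi_j$ is $O(h^2)$, because $j,d_1,d_2$ determine $t$.

Split the quartic part according to whether $N<h$. The terms with $N<h$ have total weight $O(h)$ for each $j$, so \eqref{eq:quartic} gives $O(Hh^5)$. For the terms with $N\ge h$, the squared weights sum to at most $10H\sum_{N\ge h}(N+1)^{-2}\le10H/h$. The four times determine $(t,u,d_1,d_2)$, so \eqref{eq:quartic} and $2ab\le a^2+b^2$ give $O(h^3\cdot h^3\cdot H/h)=O(Hh^5)$. This completes the proof of Theorem~\ref{thm:upper}. \qed

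\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\nu(g)<\infty$. Choose orthonormal $p,q\in\R^{n_0}$ with $p^\top W_0p=\|W_0\|$, and pad $q$ with zeros when it multiplies $g$ or $G$. Let $w$ be a unit eigenvector of $\Sigma_a$ with eigenvalue $\gamma^2$, and put $\delta_j=w^\top\epsilon^a_j/\gamma$. We prove the stated bound for $\Var(w^\top gq)$, with $\gamma^{-2}$ in place of $\tr(\Sigma_a^{-1})$. Summing over an orthonormal eigenbasis then gives the theorem.

\subsection{A family of perturbations}

Let $b_2,\dots,b_H$ and $f_2,\dots,f_H$ be arbitrary vectors in $\R^{n_0}$. Set $b_1=0$, and $f_k=0$ for $k\le1$. In \eqref{eq:ext} we have $y_t=\eta^t\zeta e_t$. Block $k$ of $z_t$ is $\eta^k\epsilon^a_{t-k}$ for $k<t$ and zero otherwise. For $t,k<H$, take column $t$ of $U$ and block $k$ of $V$ to be
\[
U_t=\eta^{-t}(b_{t+1}-M_0b_t),\qquad V_k=\eta^{-k}(f_{k+1}-M_0f_k)\,w^\top/\gamma ,
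\]
and set $U_H,V_H$ to zero. By induction on $t$,
\begin{equation}\label{eq:family}
x_t=x^0_t+\Delta_t,\qquad\Delta_t=\zeta b_t+\sum_{j\ge1}\delta_jf_{t-j},
\end{equation}
where $x^0$ is the unperturbed core driven by the same noise.

Let $\mathcal G(b,f)=w^\top Gq$. By \eqref{eq:G}, it depends only on the moments $\E[x_ux_t^\top]$ and the core block of $F_k$. That block is $M_0^{k-1}B_0+f_kw^\top/\gamma$. The moments have total degree two in $(b,f)$, and their part quadratic in $b$ is $b_ub_t^\top$. So $\mathcal G$ is a polynomial, and its part of degree two in $b$ and degree one in $f$ is
\begin{equation}\label{eq:cubic}
-\frac2\gamma\sum_{t<u}(f_{u-t}^\top W_0b_u)(b_t^\top q).
\end{equation}

For $t<H$, put
\[
\omega_t=\Sigma_0^{-1/2}(x_{t+1}-A_0x_t-B_0a_t),\qquad
(D\Delta)_t=\Sigma_0^{-1/2}(\Delta_{t+1}-M_0\Delta_t).
\]
The rollout is a function of $(x_1,\zeta,\epsilon^a,\omega)$ that does not involve $(b,f)$. Given $(x_1,\zeta,\epsilon^a)$, the vector $\omega$ has law $\Norm(D\Delta,I)$. The likelihood ratio with respect to $b=f=0$ is therefore
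\[
L(b,f)=\exp\big(\langle\omega,D\Delta\rangle-\tfrac12\|D\Delta\|^2\big).
\]
Write $\E_0$ for expectation at $b=f=0$. Near zero, $L$ and each of its derivatives are bounded by a polynomial times $\exp(\frac18(\|\omega\|^2+\|\delta\|^2+\zeta^2))$, which is square integrable. So for square-integrable $\psi$, we may differentiate $\E_0[\psi L]$ under the expectation.

\subsection{Choosing the derivatives}

Fix smooth functions $\chi_0,\phi_0:\R\to[0,1]$ such that $\chi_0=0$ on $(-\infty,0]$, $\chi_0=1$ on $[1/8,\infty)$, $\phi_0(0)=1$, and $\phi_0=0$ outside $[-1,1]$. Put $\chi(x)=\chi_0((x-1)/\ell)$ and $\phi(x)=\phi_0(x/\ell)$, and define
\[
\alpha(k,u,t)=\frac{\chi(k)\chi(u)\chi(t)\,\phi(k+t-u)}{H-u+\ell}.
\]
Let $\partial_{b_u,p}$ denote differentiation with respect to $b_u$ in the direction $p$, and similarly for the other variables. We use the following operator, evaluated at $b=f=0$:
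\[
\Lambda=\sum_{k,u,t=2}^H\alpha(k,u,t)\,\partial_{b_u,p}\big(\partial_{f_k,p}\,\partial_{b_t,q}-\partial_{f_k,q}\,\partial_{b_t,p}\big).
\]

\subsection{Lower bounding $|\Lambda\mathcal G|$}

Only \eqref{eq:cubic} contributes to $\Lambda\mathcal G$. Since $p\perp q$, its last factor must be differentiated in the direction $q$. The second half of $\Lambda$ thus gives zero, and
\[
|\Lambda\mathcal G|=\frac{2\|W_0\|}{\gamma}\sum_{t<u}\frac{\chi(u-t)\chi(u)\chi(t)}{H-u+\ell}.
\]
If $u\ge3H/4$, the interval $[1+H/8,\,u-1-H/8]$ contains at least $H/8$ integers $t$. For these $t$, all three cutoffs equal one. Hence
\begin{equation}\label{eq:num}
|\Lambda\mathcal G|\ge\frac{\|W_0\|H}{4\gamma}\log\Big(1+\frac H{4\ell}\Big)\gtrsim\frac{\|W_0\|}\gamma\,H\log\frac{eH}\ell .
\end{equation}

\subsection{Upper bounding $\E_0[(\Lambda L)^2]$}

For $\beta=(\beta_2,\dots,\beta_H)$, with $\beta_1=0$, let $D_p\beta$ be $D$ applied to the sequence $(\beta_tp)_t$. Define $D_q$ in the same way. Put $X_t=\langle\omega,D_pe_t\rangle$ and $Y_t=\langle\omega,D_qe_t\rangle$ for $2\le t\le H$, and $X_t=Y_t=0$ for $t>H$.

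The derivatives of $\exp(\langle\omega,\theta\rangle-\|\theta\|^2/2)$ at $\theta=0$ are the Wick products of the corresponding linear forms in $\omega$. By \eqref{eq:family}, the form for $\partial_{b_t,p}$ is $\zeta X_t$, and the form for $\partial_{f_k,p}$ is $\sum_j\delta_jX_{j+k}$. The direction $q$ gives the same forms with $Y$ in place of $X$. Renaming indices, we find
\[
\Lambda L=\zeta^2\sum_{j\ge1}\delta_j\sum_{v,u,t=2}^H\Psi_j(v,u,t)\,\wick{X_vX_uY_t},
\]
where
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_j(v,u,t)&=\alpha(v-j,u,t)-\alpha(t-j,u,v)\\
&=\frac{\chi(u)\,\phi(v+t-u-j)}{H-u+\ell}\big[\chi(v-j)\chi(t)-\chi(t-j)\chi(v)\big].
\end{aligned}
\end{equation}
Under $\E_0$, the variables $\zeta$, $\delta_j$ and $\omega$ are independent, and $\E\zeta^4\le3$. So $\E_0[\Lambda L]=0$, and \eqref{eq:decouple} gives
\[
\E_0[(\Lambda L)^2]\le18\sum_j\|(D_p\otimes D_p\otimes D_q)\Psi_j\|^2 .
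\]

Let $(\nabla\beta)_t=\beta_t-\beta_{t-1}$ for $2\le t\le H$, and let $\varepsilon=\|I-M_0\|$. We have
\[
(D_p\beta)_t=\Sigma_0^{-1/2}\big((\nabla\beta)_{t+1}\,p+\beta_t(I-M_0)p\big).
\]
Hence $D_p^\top D_p\preceq2\|\Sigma_0^{-1}\|(\nabla^\top\nabla+\varepsilon^2I)$, and likewise for $D_q$. Tensor products preserve the order on positive semidefinite matrices. Therefore
\begin{equation}\label{eq:sobolev}
\E_0[(\Lambda L)^2]\lesssim\|\Sigma_0^{-1}\|^3\sum_{\mathcal I\subseteq\{v,u,t\}}\varepsilon^{6-2|\mathcal I|}\sum_j\|\nabla_{\mathcal I}\Psi_j\|^2,
\end{equation}
where $\nabla_{\mathcal I}$ takes one difference in each variable of $\mathcal I$.

Formula \eqref{eq:Psi} defines a smooth function on $[1,H]^3$. It vanishes when any argument equals $1$, in agreement with the convention $\beta_1=0$. Each $\nabla_{\mathcal I}\Psi_j$ is thus the integral of a mixed derivative over a unit cube, and each derivative gains a factor $O(1/\ell)$. So
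\[
|\nabla_{\mathcal I}\Psi_j(v,u,t)|\lesssim\frac{\ell^{-|\mathcal I|}}{H-u+\ell}.
\]

We now use the cancellation. The bracket in \eqref{eq:Psi} is zero whenever $\min\{v,t\}\ge j+2\ell$. The factor $\phi$ is zero unless $|v+t-u-j|\le\ell$. Together these show that $\Psi_j\ne0$ forces $\max\{v,t\}\ge u-3\ell$. Differencing moves each argument by at most one, so $\nabla_{\mathcal I}\Psi_j(v,u,t)\ne0$ forces
\[
\max\{v,t\}\ge u-4\ell\qquad\text{and}\qquad|v+t-u-j|\le3\ell .
\]
For fixed $u$, this leaves $O(H(H-u+\ell))$ pairs $(v,t)$, and $O(\ell)$ values of $j$ for each pair. Hence
\[
\sum_j\|\nabla_{\mathcal I}\Psi_j\|^2\lesssim\ell^{-2|\mathcal I|}\sum_u\frac{H\ell}{H-u+\ell}\lesssim\ell^{-2|\mathcal I|}\,H\ell\log\frac{eH}\ell .
\]
Substituting in \eqref{eq:sobolev} gives
\begin{equation}\label{eq:den}
\E_0[(\Lambda L)^2]\lesssim\|\Sigma_0^{-1}\|^3\,(1+\ell\varepsilon)^6\,H\ell^{-5}\log\frac{eH}\ell .
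\end{equation}

\subsection{Combining}

Let $\psi$ be the random variable $w^\top gq$ at the system where the variance is taken. It suffices to show that
\begin{equation}\label{eq:key}
\E_0[\psi\,\Lambda L]=\Lambda\mathcal G .
\end{equation}
Since $\E_0[\Lambda L]=0$, Cauchy--Schwarz then gives $\Var\psi\ge(\Lambda\mathcal G)^2/\E_0[(\Lambda L)^2]$, and \eqref{eq:num} and \eqref{eq:den} yield the required bound.

\paragraph{Case (a).}
Unbiasedness says that $\E_0[\psi L]=\mathcal G$ near $b=f=0$. Applying $\Lambda$ gives \eqref{eq:key}.

\paragraph{Case (b).}
Take $\lambda_1,\lambda_2,\lambda_3\in(-1,1)$ and $\theta_1,\theta_2,\theta_3\in\R^{n_0}$. Append three scalar coordinates to the core:
\begin{align*}
z^i_{t+1}&=\lambda_iz^i_t,\quad z^i_1=\eta\zeta\quad(i=1,2),\qquad
z^3_{t+1}=\lambda_3z^3_t+\eta\,w^\top(a_t-K_0x_t)/\gamma,\quad z^3_1=0,\\
x_{t+1}&=A_0x_t+B_0a_t+\eta^{-1}(\theta_1z^1_t+\theta_2z^2_t+\theta_3z^3_t)+\epsilon_t .
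\end{align*}
The closed-loop matrix is block triangular with diagonal blocks $M_0,\lambda_1,\lambda_2,\lambda_3$. So the system is stable for every $\eta>0$, and $g$ is unbiased for it. The process $(x,z/\eta,a)$ does not depend on $\eta$. Its core satisfies \eqref{eq:family} with
\begin{equation}\label{eq:geom}
b_{t+1}-M_0b_t=\lambda_1^{t-1}\theta_1+\lambda_2^{t-1}\theta_2,\qquad f_{k+1}-M_0f_k=\lambda_3^{k-1}\theta_3 .
\end{equation}
Therefore $\E[w^\top g(x,z,a)q]=\mathcal G(b,f)$ for all $\eta>0$.

Let $\eta\to0$. By continuity, polynomial growth and dominated convergence, the identity persists for $\psi=w^\top g(x,0,a)q$. Thus $\E_0[\psi L]-\mathcal G$ vanishes at every $(b,f)$ of the form \eqref{eq:geom}. Differentiate once in each of $\theta_1,\theta_2,\theta_3$ at zero. This shows that the third derivative of $\E_0[\psi L]-\mathcal G$ vanishes on any two $b$-directions and one $f$-direction that come from sequences $(\lambda^{t-1}\theta)_{t<H}$. These sequences span $(\R^{n_0})^{H-1}$ by the Vandermonde determinant, and the map $b\mapsto(b_{t+1}-M_0b_t)_{t<H}$ is a linear bijection. By trilinearity, the third derivative vanishes on any two $b$-directions and one $f$-direction. This gives \eqref{eq:key}. \qed

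\paragraph{Nondegenerate noise.}
Case (a) does not depend on $\Sigma_s$ being singular. Give each appended coordinate independent noise of variance $\tau$. The likelihood ratio keeps its form, with $\Sigma_0^{-1/2}(Uy_t+Vz_t)$ in place of $(D\Delta)_t$. Both $\Lambda\mathcal G$ and $\E_0[(\Lambda L)^2]$ are polynomials in $\tau$. So for a given core, $H$ and $\eta$, the bound holds with half the constant for all sufficiently small $\tau>0$.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

The upper bounds follow from Theorem~\ref{thm:upper} with $\mu=1$, since its single-rollout estimators are tame. For the lower bounds it suffices to treat the smallest stated $n$, as further coordinates can be set identically to zero.

For the first two lines, take the core with
\[
n_0=2,\quad A_0=\rho^2I,\quad \|B_0\|_F\le\tfrac12,\quad K_0=0,\quad Q_0=I,\quad R=I,\quad\Sigma_0=\tfrac14I,\quad x_1=0 .
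\]
With zero coordinates appended, it belongs to $\mathcal C$. For small $\eta$, so does \eqref{eq:ext} for all $(U,V)$ near zero. Since $\|I-M_0\|=1-\rho^2\le2/h$, Theorem~\ref{thm:lower} with $\ell=h$ gives both bounds.

For the last two lines we use the Cram\'er--Rao inequality. Take $n=m=1$, $A=a$, $B=1/2$, $K=0$, $Q=R=1$, $\Sigma_s=1/4$ and $s_1=0$, with $a$ near $\rho^2$. These systems belong to $\mathcal C$, and
\[
\Gamma_{t,t}=\frac12\sum_{i=0}^{t-2}a^{2i},\qquad G(a)=-\sum_{t<u}a^{2(u-t)-1}\,\Gamma_{t,t}.
\]
At $a=\rho^2$, Bernoulli's inequality gives $a^{2i}\ge1-4i/h\ge1/2$ for $0\le i\le h/8$. So $\Gamma_{t,t}\gtrsim h$ for $t\ge H/4+1$. The polynomial $-G$ has nonnegative coefficients. Keeping the terms with $H/4+1\le t\le H/2$ and $i=u-t-1\le h/8$, we get
\[
|G'(a)|\ge\sum_t\Gamma_{t,t}\sum_{0\le i\le h/8}(2i+1)a^{2i}\gtrsim Hh^3 .
\]
The Fisher information for $a$ in one rollout is $4\sum_{t<H}\Gamma_{t,t}\le2Hh$. Every unbiased estimator from one or two rollouts therefore has variance at least $G'(a)^2/(4Hh)\gtrsim Hh^5$. \qed

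\end{document}
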